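# ON THE NECESSITY OF BAYES SUFFICIENCY WHEN TWO UNORDERED GROUPS ARE MATCHED ON A TEST SCORE

Claude

*Autonomous unpublished manuscript*

An item is unbiased when its distribution given a latent variable $W$ is the same in all groups. In applications, groups are matched on a sum of item scores in place of $W$. Existing general proofs that such matching misleads without Bayes sufficiency require either as many groups as latent values or ordered latent distributions. Both requirements are removed here for sum scores: two groups with different score distributions are enough. If each item is excluded from its matching score, some item must show a group difference, whatever the model. If the item is included, four comparisons of unbiased items are all null exactly when the score is Bayes sufficient. This holds for every nondegenerate reference distribution in the two-parameter logistic model, and for a generic one in any strictly monotone model. A theorem of Meredith and Millsap on a single excluded item is shown to be false, and a corrected version characterizes the Rasch model. A lower bound of optimal order is given for the discrepancy in long tests.

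Key words: measurement bias, differential item functioning, Bayes sufficiency, rest score, Rasch model.

## Introduction

This paper concerns what must happen when two groups that differ in ability are compared on unbiased items. Let $Y$ be an item score and $W$ the latent variable it is meant to measure. The item is unbiased, or measurement invariant, if the distribution of $Y$ given $W$ does not depend on the group. Procedures for detecting differential item functioning (DIF), such as standardization (Dorans & Kulick, 1986) and the Mantel-Haenszel method (Holland & Thayer, 1988), examine instead the distribution of $Y$ given a score $Z$. If $Z$ is Bayes sufficient, meaning that $Y$ and $W$ are independent given $Z$, then unbiased measures pass this examination.

Meredith and Millsap (1992), cited below as MM, gave three results in the converse direction. First, Bayes sufficiency is necessary if the joint probability matrix of $W$ and group membership has rank equal to the number of latent values (their Theorem 2 and Corollary 2.3). With two groups, this allows only two latent values. Second, it is necessary under a monotonicity condition if the groups are ordered in $W$ at each score, as they are when the latent likelihood ratio is monotone (their Theorems 5 and 6; see also Zwick, 1990). Third, their Theorem 4 asserts, with neither assumption, that an unbiased item must show DIF if it is locally independent of an unbiased $Z$. We will see that this assertion is false.

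Related conflicts were later established in linear factor models (Millsap, 1995, 1997, 2007) and for selection decisions (Borsboom, Romeijn, & Wicherts, 2008; Heesen & Romeijn, 2023). Spurious DIF in parametric item response models has been studied by DeMars (2010) and by Guo and Dorans (2019); Wallin and Huang (2026) give a recent review. We know of no valid earlier theorem establishing the conflict for sum scores in two groups whose latent distributions are neither parametric nor ordered.

Theorems 1 and 2 below do so, for scores that exclude and include the studied item, respectively. The method is to consider several comparisons jointly, and examples show that this cannot be avoided. Theorems 3 and 4 determine what remains true of MM's third result. Theorem 5 bounds the size of the discrepancy from below.

## Preliminary Definitions

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be the item scores, $S=\sum_iX_i$ the total score, and $R_i=S-X_i$ the rest score of item $i$. Let $P_0$ and $P_1$ denote probabilities in a reference group and a focal group. These may be any two subpopulations, however selected. Two assumptions are in force throughout:

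1. The items are scored 0 or 1, except in Theorem 1.
2. Every response pattern has positive probability in both groups.

We say that $Y$ is *invariant given* $Z$ if its conditional distribution given $Z$ is the same under $P_0$ and $P_1$. Put
$$L(s)=\frac{P_1(S=s)}{P_0(S=s)}.$$
There is *impact* if $L$ is not constant, and *interior impact* if $L$ is not constant on $1\le s\le n-1$. For $0\le s\le n-1$, define
$$\lambda_s=\log\frac{L(s+1)}{L(s)},\qquad \beta_{is}=\operatorname{logit}P_1(X_i=1\mid R_i=s)-\operatorname{logit}P_0(X_i=1\mid R_i=s).$$
Thus $\lambda$ measures impact, and $\beta$ measures DIF under matching on the rest score.

The *measurement invariant case* is that in which the items are unbiased and locally independent:
$$P_v(x)=\int\prod_{i=1}^n p_i(w)^{x_i}\{1-p_i(w)\}^{1-x_i}\,d\mu_v(w),\qquad v=0,1. \tag{1}$$
Here $0<p_i<1$, and only the latent distribution $\mu_v$ depends on the group. Write $o_i=p_i/(1-p_i)$. We call (1) a *Rasch model* if all ratios $o_i/o_k$ are constant in $w$.

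The score $S$ is *Bayes sufficient* if $\Pr(x\mid s,w)$ does not depend on $w$. It is classical that this occurs exactly in the Rasch model (see Andersen, 1977). One direction follows by factorization, and the other from $\Pr(X_i=1\mid S=1,w)=o_i/\sum_ko_k$. In a Rasch model $P_1(x)=L(s)P_0(x)$, so that
$$\beta_{is}=\lambda_s\quad\text{for all } i,s. \tag{2}$$
Each Rasch item is also invariant given the score on any subtest that contains it (Holland & Thayer, 1988).

## Basic Theorems

The two main results of this section use no latent variable. The first concerns matching on the rest score.

**Theorem 1.** *Let each $X_i$ take values in a finite set of real numbers. Every item is invariant given its rest score if and only if, for every $i$, the distribution of $(X_i,S)$ is the same in both groups. In particular, if there is impact, then some item is not invariant given its rest score.*

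**Proof.** (If part) The pair $(X_i,R_i)$ is a function of $(X_i,S)$.

(Only if part) Subtracting constants, we may suppose that the least value of each item is 0. Let $c_i(x\mid r)>0$ be the common conditional probability of $X_i=x$ given $R_i=r$. The signed measure $m=P_1-L(0)P_0$ satisfies
$$m(X_i=x,R_i=r)=c_i(x\mid r)\,m(R_i=r). \tag{3}$$
We show, by induction over the possible values $s$ of $S$ in increasing order, that
$$m(X_i=x,S=s)=0\quad\text{for all } i,x. \tag{4}$$
The event $S=0$ is a single pattern, so (4) holds for $s=0$ by the definition of $m$.

Let $s>0$ and $x>0$, and put $r=s-x$. If $r$ is not a possible value of $R_i$, the event in (4) is empty. Otherwise $r$ is a possible value of $S$ smaller than $s$, and
$$0=m(X_i=0,S=r)=c_i(0\mid r)\,m(R_i=r).$$
Hence $m(R_i=r)=0$, and (3) gives (4) for every $x>0$. Because the items add up to $S$,
$$s\,m(S=s)=\sum_{i=1}^n\sum_{x>0}x\,m(X_i=x,S=s)=0.$$
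Subtraction now gives (4) for $x=0$, completing the induction. Summing (4) over $x$ and $s$ yields $L(0)=1$, so (4) is the desired conclusion. $\square$

Theorem 1 resembles the fact that a positive distribution is determined by the conditional distributions of each coordinate given all the others (Brook, 1964; Besag, 1974). Here one conditions only on the sum of the others. This does not determine the distribution of $X$, but it does determine that of $S$. Polytomous items, weighted sums, multivariate $W$, and local dependence are all covered.

**Corollary 1.1.** *Suppose that (1) holds for every initial segment of an infinite sequence of items, that $W$ is univariate, and that $n^{-1}\sum_{i\le n}p_i(w)$ converges to a strictly increasing function $\tau(w)$. If $\mu_0\ne\mu_1$, then for all sufficiently large $n$ some item is not invariant given its rest score.*

**Proof.** In each group $S/n\to\tau(W)$ in probability. If impact were absent for infinitely many $n$, then $\tau(W)$, and hence $W$, would have the same distribution in both groups. Now apply Theorem 1. $\square$

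We turn to scores that include the studied item. For $i\neq j$, the score $R_j$ includes $X_i$. It is the score on which item $i$ is matched once item $j$ has been dropped from the test, as in purification. Define
$$D(Y\mid Z)=\sum_zP_1(Z=z)\,\bigl|P_1(Y=1\mid Z=z)-P_0(Y=1\mid Z=z)\bigr|,$$
an unsigned standardized difference that vanishes exactly when $Y$ is invariant given $Z$. Define also
$$C_{ij}(r)=P_0(R_j=r)\operatorname{Cov}_0(X_i,X_j\mid R_j=r),$$
which depends on the reference group alone.

**Lemma 1.** *For $n\ge3$ and $i\ne j$,*
$$\sum_{r=1}^{n-2}|L(r+1)-L(r)|\,|C_{ij}(r)-C_{ji}(r)|\le 2D(X_i\mid S)+2D(X_j\mid S)+D(X_i\mid R_j)+D(X_j\mid R_i). \tag{5}$$

**Proof.** Let $m(x)=P_1(x)-L(s)P_0(x)$, where $s$ is the total score of $x$. Then $m(S=s)=0$ for every $s$. Put
$$\varepsilon_k(s)=m(X_k=1,S=s),\qquad M(s)=m(X_i=X_j=1,S=s),\qquad \Delta_r=L(r+1)-L(r).$$
Note that $\sum_s|\varepsilon_k(s)|=D(X_k\mid S)$. The event $R_j=r$ is the union of $\{X_j=0,S=r\}$ and $\{X_j=1,S=r+1\}$. Therefore
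$$P_1(R_j=r)=L(r)P_0(R_j=r)+\Delta_rP_0(X_j=1,R_j=r)+\varepsilon_j(r+1)-\varepsilon_j(r),$$
$$P_1(X_i=1,R_j=r)=L(r)P_0(X_i=1,R_j=r)+\Delta_rP_0(X_i=X_j=1,R_j=r)+\varepsilon_i(r)+M(r+1)-M(r).$$
Let $a=P_0(X_i=1\mid R_j=r)$ and $\varepsilon_{ij}(r)=P_1(X_i=1,R_j=r)-aP_1(R_j=r)$. Then $\sum_r|\varepsilon_{ij}(r)|=D(X_i\mid R_j)$, and
$$\varepsilon_{ij}(r)=\Delta_rC_{ij}(r)+M(r+1)-M(r)+\varepsilon_i(r)-a\{\varepsilon_j(r+1)-\varepsilon_j(r)\}.$$
Interchange $i$ and $j$, writing $b=P_0(X_j=1\mid R_i=r)$, and subtract. The terms in $M$ cancel, leaving
$$\Delta_r\{C_{ij}(r)-C_{ji}(r)\}=\varepsilon_{ij}(r)-\varepsilon_{ji}(r)-\{(1-b)\varepsilon_i(r)+b\varepsilon_i(r+1)\}+\{(1-a)\varepsilon_j(r)+a\varepsilon_j(r+1)\}.$$
Take absolute values and sum over $r$. $\square$

## The Measurement Invariant Case

### Bayes Sufficiency

Assume (1). To apply Lemma 1 we need to know when $C_{ij}(r)\ne C_{ji}(r)$. For univariate $W$, call $(i,j)$ an *extreme pair* if $o_i/o_j$ is strictly increasing, and $o_i/o_k$ and $o_k/o_j$ are nondecreasing for every other item $k$. In the two-parameter logistic model, $o_k(w)=\exp(a_kw+c_k)$ with $a_k>0$. Unless all slopes are equal, items with the largest and smallest slopes form an extreme pair.

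**Lemma 2.** *Let $n\ge3$, let $W$ be univariate, and let the $p_k$ be strictly increasing. If $(i,j)$ is an extreme pair and $\mu_0$ is nondegenerate, then $C_{ij}(r)>C_{ji}(r)$ for $1\le r\le n-2$.*

**Proof.** Let $e_r$ denote the elementary symmetric function of degree $r$. For $1\le r\le n-2$, the ratio $e_r/e_{r-1}$ is strictly increasing in each of $n-2$ positive arguments. Indeed, a partial derivative has the sign of $\tilde e_{r-1}^{\,2}-\tilde e_r\tilde e_{r-2}$, where the tilde denotes omission of the argument concerned. This is positive by Newton's inequalities, or trivially if $r=1$ or $r=n-2$.

Let $o_K$ be the vector of odds of the items other than $i$ and $j$, and put
$$\phi(w)=\Pr(X_i=1\mid R_j=r,w),\qquad\psi(w)=\Pr(X_j=1\mid R_i=r,w).$$
By homogeneity,
$$\frac{\phi}{1-\phi}=\frac{e_{r-1}(o_K/o_i)}{e_r(o_K/o_i)},\qquad \frac{\psi}{1-\psi}=\frac{e_{r-1}(o_K/o_j)}{e_r(o_K/o_j)}.$$
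Hence $\phi$ is nondecreasing and $\psi$ is nonincreasing. Since $(o_i/o_k)(o_k/o_j)$ is strictly increasing, at least one of $\phi$ and $\psi$ changes strictly between any two latent values.

Given $W$, item $j$ is independent of $(X_i,R_j)$. Consequently
$$C_{ij}(r)=P_0(R_j=r)\operatorname{Cov}_0\{\phi(W),p_j(W)\mid R_j=r\}\ge0,$$
and likewise
$$C_{ji}(r)=P_0(R_i=r)\operatorname{Cov}_0\{\psi(W),p_i(W)\mid R_i=r\}\le0.$$
Both conditional distributions of $W$ have the same null sets as $\mu_0$, and $p_i,p_j$ are strictly increasing. If both covariances vanished, $\phi$ and $\psi$ would therefore both be constant on a set of $\mu_0$-probability one. Such a set contains two points, which is a contradiction. $\square$

For $W$ in $\mathbb R^d$, call $p_k$ strictly increasing if $p_k(w')>p_k(w)$ whenever every coordinate of $w'$ exceeds that of $w$. The next theorem is the principal result of this section.

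**Theorem 2.** *Suppose that (1) holds with $n\ge3$, $W\in\mathbb R^d$, and strictly increasing $p_k$. There exist items $i\ne j$ and a set $\mathcal G$ of latent distributions, open and dense in total variation, that depend only on the $p_k$ and have the following property. For every $\mu_0\in\mathcal G$, and every $\mu_1$ for which there is interior impact, these statements are equivalent:*

*I. $X_i$ is invariant given $S$ and given $R_j$, and $X_j$ is invariant given $S$ and given $R_i$.*

*II. $S$ is Bayes sufficient for $W$.*

*In the two-parameter logistic model, and in any univariate model with an extreme pair, $\mathcal G$ may be taken to consist of all nondegenerate distributions.*

**Proof.** If II holds, the model is a Rasch model, and I holds for all $i,j,\mu_0,\mu_1$. Suppose that II fails. Interior impact means that $L(r+1)\ne L(r)$ for some $r$ with $1\le r\le n-2$. By Lemma 1, I then fails provided that
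$$C_{ij}(r)\ne C_{ji}(r)\quad\text{for } r=1,\dots,n-2. \tag{6}$$
When there is an extreme pair, Lemma 2 gives (6) for every nondegenerate $\mu_0$.

In general, there are two latent values at which the vectors $(o_k/o_1)_{k\le n}$ differ. Choose $w'$ exceeding both in every coordinate. The vector at $w'$ differs from the vector at one of the two values, say $w$. The numbers $o_k(w')/o_k(w)$ thus all exceed one and are not all equal. Let $i$ and $j$ give the largest and the smallest of them. On the ordered two-point set $\{w,w'\}$, the pair $(i,j)$ is extreme. By Lemma 2, (6) holds when the reference distribution is the uniform distribution $\mu^*$ on this set.

Let $\mathcal G$ be the set of all $\mu_0$ satisfying (6). The quantity
$$P_0(R_i=r)P_0(R_j=r)\{C_{ij}(r)-C_{ji}(r)\}$$
is a polynomial in the pattern probabilities, so $\mathcal G$ is open. For any $\mu$, its value at $\mu_0=(1-t)\mu+t\mu^*$ is a polynomial in $t$ that is nonzero at $t=1$. All but finitely many points of this segment therefore belong to $\mathcal G$, and $\mathcal G$ is dense. $\square$

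Theorem 2 reaches the conclusion of MM's Corollary 2.3 with two groups, any number of latent values, and no ordering. The focal distribution need not be generic: once there is interior impact, no choice of $\mu_1$ can make all four discrepancies cancel. Inequality (5) gives a positive lower bound for them.

Comparisons on the full test alone would not suffice. Take a two-parameter logistic model whose slopes have distinct subset sums, and let $\mu_0$ be normal. The $2^n$ functions $\Pr(x\mid w)$ are, up to a common factor and constants, distinct exponentials. Their Gram matrix under $\mu_0$ is therefore invertible. By choosing $d\mu_1/d\mu_0-1$ small and in their span, we can make $P_1$ any distribution sufficiently near $P_0$. In particular we can arrange $P_1(x)=L(s)P_0(x)$ with $L$ strictly increasing. Every item is then invariant given $S$, although II fails.

The same device shows why the impact must be interior. If $P_1(x)/P_0(x)$ is constant except at the zero and perfect patterns, then I holds.

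### Local Independence

MM's Theorem 4 concerns a single item that is locally independent of its matching score. In the present setting it claims that $X_n$ cannot be invariant given $R_n$. We now find the models for which this is true of all focal groups with impact. The following lemma, and its proof, are adapted from Bachoc, Serra, and Zémor (2017, Lemma 4), who work in a field extension.

**Lemma 3.** *Let $f$ be continuous and strictly increasing on $\mathbb R$, and let $U$ be a space of continuous functions of dimension $q+1$. If $\dim(U+fU)\le q+2$, then $U$ is spanned by $g,gf,\dots,gf^q$ for some function $g$.*

**Proof.** A nonzero polynomial in $f$ has finitely many zeros, so its product with a nonzero continuous function is nonzero.

Use induction on $q$, the case $q=0$ being trivial. The space $U'=\{u\in U:fu\in U\}$ is the kernel of a linear map from $U$ to $(U+fU)/U$, so $\dim U'\ge q$. If $U'=U$, the Cayley-Hamilton theorem gives a nonzero polynomial in $f$ that annihilates $U$, which is impossible. Thus $\dim U'=q$. Since $U'+fU'\subseteq U$, induction shows that $U'$ is spanned by $g,\dots,gf^{q-1}$. Then $U$ contains the $q+1$ independent functions $g,\dots,gf^q$. $\square$

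**Theorem 3.** *Suppose that (1) holds with $W$ univariate, and that*

*i. each $p_i$ is continuous, with limits 0 at $-\infty$ and 1 at $+\infty$,*

*ii. $p_n$ is strictly increasing, and*

*iii. $\mu_0$ is a fixed distribution with support $\mathbb R$.*

*Then $X_n$ fails to be invariant given $R_n$ for every $\mu_1$ with impact if and only if the model is a Rasch model. In every other model, there are focal distributions with impact, and with $d\mu_1/d\mu_0$ uniformly as close to one as desired, for which $X_n$ is exactly invariant given $R_n$.*

**Proof.** In a Rasch model the assertion follows from (2). For the rest, we suppose that the focal distributions described in the last sentence do not exist, and deduce the Rasch model.

Put $q=n-1$, $f=p_n$, $k_r(w)=\Pr(R_n=r\mid w)$, and $c_r=P_0(X_n=1\mid R_n=r)$. Let $U$ be the span of $k_0,\dots,k_q$. Let $N$ be the span of the constant 1 and the $q+1$ functions $(f-c_r)k_r$. Invariance holds exactly when these $q+1$ functions integrate to zero under $\mu_1$, as they do under $\mu_0$.

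Suppose that $k_r\notin N$ for some $r$. Let $h$ be the residual of $k_r$ after projection on $N$ in $L^2(\mu_0)$. It is bounded and continuous, and $\int h^2d\mu_0>0$ by (iii). For small $t\ne0$, $d\mu_1=(1+th)\,d\mu_0$ is a probability distribution under which invariance holds, while
$$P_1(R_n=r)-P_0(R_n=r)=t\int h^2d\mu_0\ne0.$$
In both groups,
$$P_v(S=s)=(1-c_s)P_v(R_n=s)+c_{s-1}P_v(R_n=s-1),\qquad 0\le s\le q,$$
the last term being absent for $s=0$. This triangular system is nonsingular, so there is impact, contrary to our supposition. Hence $U\subseteq N$. It follows that $fU\subseteq N$, and so $\dim(U+fU)\le q+2$.

We have $k_r/k_0=e_r(o_1,\dots,o_q)$ and $e_{r+1}\le e_1e_r$. By (i), and by the same argument applied to the reciprocal odds,
$$k_{r+1}/k_r\to0\ \text{ as } w\to-\infty,\qquad k_r/k_{r+1}\to0\ \text{ as } w\to+\infty. \tag{7}$$
In particular the $k_r$ are linearly independent. Lemma 3 gives $k_r=gK_r(f)$, where the $K_r$ are nonzero polynomials of degree at most $q$.

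By (7), the order of vanishing of $K_r$ at 0 increases strictly with $r$, and its order of vanishing at 1 decreases strictly. These orders are therefore at least $r$ and $q-r$. Hence $K_r(y)$ is a multiple of $y^r(1-y)^{q-r}$, and $e_r(o_1/o_n,\dots,o_q/o_n)$ is constant in $w$ for every $r$. The polynomial $\prod_{i\le q}(z+o_i/o_n)$ thus does not depend on $w$. Each $o_i/o_n$ is continuous and takes finitely many values, so it is constant. $\square$

Within this class, which includes the two-parameter logistic and normal ogive models, the Rasch model has a double role. It is the only model in which including the studied item always gives the right answer for an unbiased test. It is also the only one in which excluding a given item always gives the wrong answer under impact.

### Stochastic Ordering

With increasing response functions and a strictly monotone latent likelihood ratio, MM's Theorems 5 and 6 imply that all $n$ items show DIF given their rest scores. Theorem 1 guarantees only one such item. The next theorem shows that this count is optimal, even for stochastically ordered groups.

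**Theorem 4.** *For every $n\ge2$ there is a model (1) on $0<w<1$, with smooth strictly increasing response functions and smooth positive latent densities, such that*

*i. the latent distribution functions satisfy $F_1(w)<F_0(w)$ for all $0<w<1$, and*

*ii. $P_0(X_i=1\mid R_i=r)=P_1(X_i=1\mid R_i=r)=(r+1)/(n+1)$ for all $i<n$ and all $r$.*

**Proof.** Let $P^*(x)=\int_0^1w^s(1-w)^{n-s}dw$, where $s$ is the total score of $x$, and let $\delta(x)=P^*(x)(x_n-\tfrac12)$. We will construct a model with
$$P_0=P^*,\qquad P_1=P^*+t\delta \tag{8}$$
for some small $t>0$. Under $P^*$, the probability that $X_i=1$ given all other responses is $(R_i+1)/(n+1)$. For $i<n$, multiplying $P^*$ by a positive function of $x_n$ does not change this probability. Thus (8) implies (ii).

Choose a smooth, positive, even function $\chi$ of period one with $\int_0^1\chi=1$ and $\int_0^1\chi^2=3$. A multiple of $\exp(a\cos2\pi u)$ will serve for suitable $a$. For a large integer $m$, set
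$$p_i(w)=w\quad(i<n),\qquad p_n(w)=f(w)=\int_0^w\chi(mu)\,du.$$
Then $f(w)=w+\eta(mw)/m$, where $\eta$ is odd and periodic. In particular $\eta$ has mean zero, and integration by parts gives
$$\int_0^1w^k\{f(w)-w\}\,dw=O(m^{-2}). \tag{9}$$

A distribution of $X$ is determined by its product moments. In this model these are the integrals of the $2n-1$ functions
$$w^k\quad(1\le k\le n-1),\qquad w^kf(w)\quad(0\le k\le n-1). \tag{10}$$
For polynomials $A$ and $B$ of degrees at most $n-2$ and $n-1$, put
$$G_{A,B}(w)=w(1-w)\bigl[A(w)+B(w)\{\chi(mw)-1\}\bigr].$$
Adding $-G_{A,B}'$ to a density preserves its total mass, and changes the integral of a function $\varphi$ by $\int\varphi'G_{A,B}$. Let $\Lambda_m(A,B)\in\mathbb R^{2n-1}$ list these changes for the functions (10).

As $m\to\infty$, $f(w)\to w$ uniformly, and the periodic factors in each integral may be replaced by their mean. Hence the linear map $\Lambda_m$ converges to the map $\Lambda$ whose two sets of coordinates are
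$$k\int_0^1w^{k}(1-w)A\,dw,\qquad\int_0^1w^{k+1}(1-w)\{(k+1)A+2B\}\,dw.$$
If the first set vanishes, then $A$ is orthogonal, with weight $w(1-w)$, to all polynomials of degree at most $n-2$, so $A=0$. If the second also vanishes, then likewise $B=0$. Thus $\Lambda$ is invertible. For large $m$ so is $\Lambda_m$, and $\Lambda_m^{-1}\to\Lambda^{-1}$.

By (9), the uniform density gives the product moments of $P^*$ up to $O(m^{-2})$. The error is removed exactly by some $H=G_{A,B}$ whose polynomials have coefficients $O(m^{-2})$. Then $H'=O(m^{-1})$ uniformly. For large $m$, the function $1-H'$ is therefore a positive density that yields $P_0=P^*$.

The two sets of product moments of $\delta$ are
$$\frac{k}{2(k+1)(k+2)}\qquad\text{and}\qquad\frac1{2(k+2)}.$$
These are the coordinates of $\Lambda(\tfrac12,\tfrac12)$. They are therefore produced exactly by some $G=G_{A,B}$ with $(A,B)\to(\tfrac12,\tfrac12)$ as $m\to\infty$. Uniformly in $w$,
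$$G(w)=w(1-w)\{\tfrac12\chi(mw)+o(1)\},$$
which is positive on $(0,1)$ for large $m$. Fix such an $m$, and take $t>0$ so small that $1-H'-tG'$ is positive. This focal density yields (8), and $F_0-F_1=tG>0$. $\square$

For $n\ge3$, the pair $Y=X_1$, $Z=R_1$ is a counterexample to MM's Theorem 4. Both variables are unbiased, they are locally independent, and the common regression takes $n$ distinct values. There is impact, since (i) makes the mean scores differ. To obtain a finite $W$, as MM assume, use Carathéodory's theorem to replace each $\mu_v$ by a finitely supported distribution with the same pattern probabilities. The gap in their proof is the claim that their equation (35) can hold for at most two scores. By their (33) and (34), its two terms are negatives of each other for any number of scores.

The construction also shows that the restriction to $\mathcal G$ in Theorem 2 cannot be dropped for general response functions. Since $\Lambda_m$ is onto, we may replace $\delta$ by $P^*(x)(s-n/2)$. The items are then exchangeable in both groups, so statement I holds for all $i,j$, and there is interior impact. Yet the model is not a Rasch model, because $f(w)=w$ at $w=1/m$ but not everywhere.

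## Long Tests

Theorem 1 leaves open how small the unavoidable DIF can be. We now show that, averaged over items, $\beta$ must approximately reproduce the impact $\lambda$. No latent model is assumed.

Let $u^v_{is}=P_v(X_i=1\mid S=s)$ be the item-total regressions, and put $u^t_{is}=(1-t)u^0_{is}+tu^1_{is}$. For $0\le s\le n-1$, define
$$A_{is}=\int_0^1\frac{dt}{u^t_{i,s+1}},\qquad B_{is}=\int_0^1\frac{dt}{1-u^t_{is}},\qquad\omega_{is}=\frac1{A_{is}+B_{is}}.$$
Since $A_{is},B_{is}\ge1$, we have $\omega_{is}\le\frac12$. When the four probabilities involved are close to a common value $u$, the weight $\omega_{is}$ is close to the item variance $u(1-u)$. Put $\Omega_s=\sum_i\omega_{is}$ and $\Omega=\sum_s\Omega_s$. For an array $y$, write
$$\langle y\rangle=\Omega^{-1}\sum_{i,s}\omega_{is}y_{is},\qquad\|y\|=\langle y^2\rangle^{1/2}.$$
Thus $\|\beta\|$ is a root mean square of the DIF log odds ratios. Finally, for a sequence $\kappa_0,\dots,\kappa_{n-1}$, let $\kappa'_0=0$ and $\kappa'_s=\kappa_s-\kappa_{s-1}$ for $s\ge1$, and measure its roughness by
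$$T(\kappa)=\sum_{s=1}^{n-1}|\kappa'_s-\kappa'_{s-1}|.$$

**Theorem 5.** *Suppose that all item-total regressions are nondecreasing in both groups. Then for every sequence $\kappa$,*
$$\bigl|\langle\kappa\beta\rangle-\langle\kappa\lambda\rangle\bigr|\le\|\beta\|\left\{\Bigl(\frac n{2\Omega}\Bigr)^{1/2}\max_s|\kappa_s|+3T(\kappa)\right\}. \tag{11}$$

**Proof.** Put $d_{is}=u^1_{is}-u^0_{is}$ and $\sigma_{is}=d_{is}+d_{i,s+1}$. Then $d_{i0}=d_{in}=0$. Since $\sum_iu^v_{is}=s$, we also have $\sum_i\sigma_{is}=0$. We suppress the index $i$; unmarked sums run over both $i$ and $s$. From the definitions,
$$\beta_s-\lambda_s=\log\frac{u^1_{s+1}}{u^0_{s+1}}-\log\frac{1-u^1_s}{1-u^0_s}=A_sd_{s+1}+B_sd_s. \tag{12}$$
By hypothesis $A_s$ is nonincreasing and $B_s$ is nondecreasing, so
$$\rho_s=(A_{s-1}-A_s)+(B_s-B_{s-1})\ge0,\qquad1\le s\le n-1.$$

Multiplied by $2\sigma_s$, the right side of (12) becomes $\sigma_s^2/\omega_s+(A_s-B_s)(d_{s+1}^2-d_s^2)$. Sum by parts over $s$, and then sum over $i$, which removes $\lambda$. The result is
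$$2\sum\sigma\beta=\sum\sigma^2/\omega+\sum\rho d^2.$$
Let $Q=\sum\omega\beta^2=\Omega\|\beta\|^2$. The left side is at most $2(Q\sum\sigma^2/\omega)^{1/2}$, which is at most $Q+\sum\sigma^2/\omega$. Hence
$$\sum\sigma^2/\omega\le4Q,\qquad\sum\rho d^2\le Q. \tag{13}$$

Next put $\theta_s=\omega_sB_s-\frac12$, so that $|\theta_s|<\frac12$. We have
$$\theta_s-\theta_{s-1}=\omega_s\omega_{s-1}\{B_s(A_{s-1}-A_s)+A_s(B_s-B_{s-1})\},$$
and therefore
$$0\le\theta_s-\theta_{s-1}\le\omega_{s-1}\rho_s\le\rho_s/2. \tag{14}$$
Equation (12) can be written as $\omega_s(\beta_s-\lambda_s)=\sigma_s/2+\theta_s(d_s-d_{s+1})$. Multiply by $\kappa_s$ and sum. The terms in $\sigma$ vanish, and summation by parts gives
$$\sum\kappa\omega(\beta-\lambda)=\sum\kappa_sd_s(\theta_s-\theta_{s-1})+\sum g_sd_s, \tag{15}$$
where $g_s=\kappa'_s\theta_{s-1}$ and the sums on the right have $1\le s\le n-1$.

The increments of $\theta$ add up to at most one for each item. By the Cauchy-Schwarz inequality, (13), and (14), the first sum on the right of (15) is at most $\max|\kappa|\,(nQ/2)^{1/2}$ in absolute value.

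For the second sum, set $g_0=h_0=0$ and $h_s=g_s-h_{s-1}$. Then $\sum g_sd_s=\sum h_s\sigma_s$. Each $h_s$ is a sum of distinct differences $g_r-g_{r-1}$. Since $\max|\kappa'|\le T(\kappa)$,
$$|h_s|\le\sum_{r=1}^{n-1}|g_r-g_{r-1}|\le\tfrac12T(\kappa)+\max|\kappa'|\le\tfrac32T(\kappa).$$
Also $\sum|\sigma|\le2(\Omega Q)^{1/2}$ by (13). We conclude that
$$\Bigl|\sum\kappa\omega(\beta-\lambda)\Bigr|\le Q^{1/2}\left\{(n/2)^{1/2}\max|\kappa|+3\Omega^{1/2}T(\kappa)\right\}. \tag{16}$$
Division by $\Omega$ gives (11). $\square$

**Corollary 5.1.** *Under the conditions of Theorem 5, if there is impact, then*
$$\|\beta\|\ge\frac{\|\lambda\|^2}{\|\lambda\|+\{n/(2\Omega)\}^{1/2}\max|\lambda|+3T(\lambda)}.$$

**Proof.** Take $\kappa=\lambda$ in (11), and use $\langle\lambda\beta\rangle\le\|\lambda\|\,\|\beta\|$. $\square$

Consider a sequence of tests in which $\Omega$ is of order $n^2$, $\max|\lambda|=O(\|\lambda\|)$, and $T(\lambda)=o(\|\lambda\|)$. The corollary gives $\|\beta\|\ge\{1-o(1)\}\|\lambda\|$. By (2), the constant one cannot be improved. The next bound requires no smoothness of $\lambda$.

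**Corollary 5.2.** *Under the conditions of Theorem 5, let $0\le a<b\le n$, and suppose that $\Omega_s\ge\gamma n>0$ for $a\le s<b$. Then*
$$\max_{i,s}|\beta_{is}|\ \ge\ \|\beta\|\ \ge\ \frac{\gamma^2}{10\,n}\left|\log\frac{L(b)}{L(a)}\right|. \tag{17}$$

**Proof.** Note that $\gamma\le\frac12$ and $\Omega\le n^2/2$. Let $\kappa_s=1/\Omega_s$ for $a\le s<b$, and $\kappa_s=0$ otherwise. Then
$$\sum\kappa\omega\lambda=\log\frac{L(b)}{L(a)},\qquad\Bigl|\sum\kappa\omega\beta\Bigr|\le(Q/\gamma)^{1/2},\qquad\max|\kappa|\le\frac1{\gamma n}.$$
Write $\omega=xy/(x+y)$ with $x=1/A$ and $y=1/B$. Both partial derivatives lie in $[0,1]$, and $x,y$ are monotone in $s$ with values in $(0,1]$. Hence $\sum_s|\Omega_s-\Omega_{s-1}|\le2n$, and
$$T(\kappa)\le2\sum_s|\kappa_s'|\le2\left\{\frac2{\gamma n}+\frac{2n}{(\gamma n)^2}\right\}\le\frac6{\gamma^2n}.$$
By (16),
$$\left|\log\frac{L(b)}{L(a)}\right|\le Q^{1/2}\left\{\frac1{\sqrt\gamma}+\frac1{\gamma\sqrt{2n}}+\frac{18}{\sqrt2\,\gamma^2}\right\}\le\frac{14\,Q^{1/2}}{\gamma^2}.$$
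Finally, $Q^{1/2}\le n\|\beta\|/\sqrt2$ and $14/\sqrt2<10$. $\square$

The order $1/n$ in (17) is attained by unbiased items. Let $p_i(w)=w$ on $(0,1)$, with latent densities $1$ and $\frac12+w$. Then
$$u^v_{is}=\frac sn,\qquad L(s)=\frac12+\frac{s+1}{n+2},\qquad\Omega_s=\frac{(s+1)(n-s)}{n+1}.$$
For $n$ divisible by four, take $a=n/4$, $b=3n/4$, and $\gamma=3/16$. The ratio $L(b)/L(a)$ tends to $5/3$, while (2) gives $0<\beta_{is}\le2/(n+2)$.

The monotonicity hypothesis can be examined in the manifest distributions. It does not follow from monotone response functions alone (Junker & Sijtsma, 2000). It does hold when the item-rest regressions are nondecreasing and the rest-score distributions are log-concave, because
$$\frac{u^v_{is}}{1-u^v_{is}}=\frac{P_v(X_i=1\mid R_i=s-1)}{P_v(X_i=0\mid R_i=s)}\cdot\frac{P_v(R_i=s-1)}{P_v(R_i=s)}.$$

## Discussion

For sum scores, the conflict between measurement invariance and invariance given the score requires neither many groups nor ordered groups. If the studied item is excluded, any difference between two score distributions produces DIF in some item (Theorem 1). If it is included, interior impact produces DIF in one of four comparisons unless the score is Bayes sufficient (Theorem 2). The latter conclusion has no exceptions for nondegenerate reference groups in the two-parameter logistic model. In other strictly monotone models the exceptional reference distributions are nowhere dense.

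These statements are necessarily about several comparisons at once. Outside the Rasch model, a single unbiased item can be exactly invariant given its rest score (Theorem 3). All items but one can be so, even in stochastically ordered groups (Theorem 4). In that example an analyst would find one deviant item among otherwise flawless ones, although no item is biased.

MM asked how reliable the matching score must be for near invariance to hold. For rest scores, (17) gives a necessary condition in terms of test length: $\|\beta\|\le\varepsilon$ requires $n\ge\gamma^2|\log\{L(b)/L(a)\}|/(10\varepsilon)$. We have not given a general sufficient condition, nor shown that the bound (5) for included items has the best order. All of the results concern population distributions under direct matching. They do not address power in finite samples, or procedures that correct the matching for measurement error, such as that of Shealy and Stout (1993).

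## References

Andersen, E. B. (1977). Sufficient statistics and latent trait models. *Psychometrika, 42*, 69–81.

Bachoc, C., Serra, O., & Zémor, G. (2017). An analogue of Vosper's theorem for extension fields. *Mathematical Proceedings of the Cambridge Philosophical Society, 163*, 423–452. arXiv:1501.00602.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B, 36*, 192–236.

Borsboom, D., Romeijn, J.-W., & Wicherts, J. M. (2008). Measurement invariance versus selection invariance: Is fair selection possible? *Psychological Methods, 13*, 75–98.

Brook, D. (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika, 51*, 481–483.

DeMars, C. E. (2010). Type I error inflation for detecting DIF in the presence of impact. *Educational and Psychological Measurement, 70*, 961–972.

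Dorans, N. J., & Kulick, E. (1986). Demonstrating the utility of the standardization approach to assessing unexpected differential item performance on the Scholastic Aptitude Test. *Journal of Educational Measurement, 23*, 355–368.

Guo, H., & Dorans, N. J. (2019). *Observed scores as matching variables in differential item functioning under the one- and two-parameter logistic models: Population results* (Research Report RR-19-06). Princeton, NJ: Educational Testing Service.

Heesen, R., & Romeijn, J.-W. (2023). Measurement invariance, selection invariance, and fair selection revisited. *Psychological Methods, 28*, 687–690.

Holland, P. W., & Thayer, D. T. (1988). Differential item performance and the Mantel-Haenszel procedure. In H. Wainer & H. I. Braun (Eds.), *Test validity* (pp. 129–145). Hillsdale, NJ: Erlbaum.

Junker, B. W., & Sijtsma, K. (2000). Latent and manifest monotonicity in item response models. *Applied Psychological Measurement, 24*, 65–81.

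Meredith, W., & Millsap, R. E. (1992). On the misuse of manifest variables in the detection of measurement bias. *Psychometrika, 57*, 289–311.

Millsap, R. E. (1995). Measurement invariance, predictive invariance, and the duality paradox. *Multivariate Behavioral Research, 30*, 577–605.

Millsap, R. E. (1997). Invariance in measurement and prediction: Their relationship in the single-factor case. *Psychological Methods, 2*, 248–260.

Millsap, R. E. (2007). Invariance in measurement and prediction revisited. *Psychometrika, 72*, 461–473.

Shealy, R., & Stout, W. (1993). A model-based standardization approach that separates true bias/DIF from group ability differences and detects test bias/DTF as well as item bias/DIF. *Psychometrika, 58*, 159–194.

Wallin, G., & Huang, Q. (2026). *Differential item functioning: Methodological advances in detection, identification, and interpretation*. arXiv:2611.31696.

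Zwick, R. (1990). When do item response function and Mantel-Haenszel definitions of differential item functioning coincide? *Journal of Educational Statistics, 15*, 185–197.
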